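\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\RA}{R_{\mathrm{RA}}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ZL}{Z_{\mathrm L}}
\newcommand{\ZS}{Z_{\mathrm S}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Price of Tuning in Stable Policy Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy-vote bagging trades expected welfare against sampling risk through a bag size, whose best value depends on the unknown population. How close can a data-driven procedure come to the best of $K$ bag sizes, when the criterion is expected regret plus $\rho$ times welfare variance? We find the exact asymptotic minimax answer. The setting is a balanced experiment with $n$ units and bounded outcomes, a fixed number of bag sizes up to $n/3$, and an arbitrary base learner that obeys a fourth-moment bound and whose bagged welfare has variance at most $v$. We take $nv\to\infty$ and $n^{-1/2}\ll\rho v\ll1$. Suppose $\ell$ bag sizes lie far above $n/(\rho^2v)$ and the rest lie far below. Then the price of tuning is a fraction $\{\ell/(\ell+1)\}^2$ of the risk premium $\rho v$ if $\ell<K$, and $(K-1)/(K+1)$ if $\ell=K$. The lower bound covers all algorithms, and it holds even where the welfare-risk frontier can be consistently estimated. The optimal algorithm uses the bound $v$ but estimates no variance. When $\ell\geq1$, selecting a single bag size loses the whole premium in the worst case, and minimizing an estimated frontier loses an unbounded multiple of it.
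\end{abstract}

\section{Introduction}

A researcher who learns a policy from one experiment may care how much its welfare would change if the experiment were redrawn. \citet{bos} express this concern through \emph{risk-aware regret}: expected regret plus $\rho$ times the variance of welfare across samples. They control the variance by policy-vote bagging, which fits a treatment rule on every subsample of size $m$ and treats with probability equal to the share of favorable votes. The best bag size depends on the population. They leave open how to choose it from data, and suggest estimating the frontier of expected welfare and sampling risk.

This paper determines how far such a program can go. The difficulty is that a tuned algorithm has sampling risk of its own. Two bag sizes can be equally attractive even though one has higher expected welfare and the other has lower variance. Any data-dependent movement between them makes welfare vary, and the criterion charges for that variation.

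Our first contribution is the exact minimax price of tuning. Consider a balanced experiment with bounded outcomes and a fixed number $K$ of bag sizes, each at most $n/3$. Suppose each has welfare variance at most $v$ and satisfies a matching fourth-moment bound, where $nv\to\infty$ and $n^{-1/2}\ll\rho v\ll1$. Suppose $\ell$ bag sizes are much larger than $n/(\rho^2v)$ and the others are much smaller. In the worst case over base learners and populations, the best possible algorithm trails the best bag size by
\[
\{c_{K,\ell}+o(1)\}\,\rho v,
\qquad
c_{K,\ell}=
\begin{cases}
\{\ell/(\ell+1)\}^2,&\ell<K,\\[2pt]
(K-1)/(K+1),&\ell=K.
\end{cases}
\]
Thus tuning among small bags is asymptotically free, while tuning among many large bags costs nearly the entire risk premium. The lower bound applies to every algorithm, whether or not it uses bagging. It is matched by an explicit procedure that needs only $\rho$, $v$, and out-of-bag estimates of welfare.

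Our second contribution is to show that estimating the frontier does not remove this price. In all of our hard problems, the expected regret and welfare variance of every bag size can be estimated with negligible error. Even so, when $\ell\geq2$, no algorithm is guaranteed to come within a constant factor of the best bag size. When $\ell\geq1$, rules that select one bag size lose at least $\{1-o(1)\}\rho v$ in the worst case, and selecting the best point on the estimated frontier loses an unbounded multiple of $\rho v$.

\subsection{Related work}

The closest work is \citet{bos}. Their Theorem~3 and Corollary~5 compare bag sizes fixed in advance, in the worst case over a class with a known learning rate. Their Theorem~4 covers all algorithms, but its lower bound comes from expected regret alone and does not involve $\rho$. We compare all algorithms with the best bag size for the population at hand, and our lower bounds come from sampling risk. Other treatments of risk across samples include \citet{mt07,mt23} and \citet{klq}. \citet{br} show, for a tail-risk criterion in the newsvendor problem, that variability of the learned decision slows the minimax rate.

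For expected loss, tuning is well understood. \citet{mtm} give oracle inequalities for choosing among policy classes. In the aggregation literature, exponential weights are a standard tool, and mixing is known to improve on selection \citep{jrt,audibert}. There the gain comes from curvature of the loss. Here welfare is affine in the policy, and the weights serve to limit variance across samples. The failure of consistent selection in Section~\ref{sec:selection} recalls the conflict between consistency and minimax risk in \citet{yang}.

Mean-variance benchmarks are known to be hard to match in online learning. \citet{ekw} rule out no-regret algorithms against adversarial experts. \citet{slm} and \citet{vbz} trace the difficulty in stochastic problems to variance created by the learner's own decisions. Our result on selection rules uses their mechanism. Those papers concern rewards collected over many rounds. In our problem there is a single decision, the candidates are functions of the same sample, and the learner may output any policy. To our knowledge, the threshold and the constants are new.

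Several of our tools are borrowed. Bounding variance through the slope of a mean function follows \citet{low} and \citet{dsh}. Letting rare observations encode an otherwise unlearnable target is a familiar device in learning theory; see, for example, \citet{bbkl}. Out-of-bag evaluation comes from \citet{breiman}, and keeping the best of several resampled fits resembles the bumping of \citet{tk}.

Section~\ref{sec:problem} defines the price of tuning, and Section~\ref{sec:main} states its value. Section~\ref{sec:upper} builds the optimal algorithm. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:discussion} discusses their scope. Proofs are in the appendices.

\section{The tuning problem}\label{sec:problem}

This section recalls risk-aware regret and policy-vote bagging, then defines the loss from not knowing the best bag size.

\subsection{Data setting}

A population $P$ is a law for covariates $X\in\mathcal X\subseteq\mathbb R^d$ and potential outcomes $Y(0),Y(1)$. Write $\tau(x)=\E\{Y(1)-Y(0)\mid X=x\}$.

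\begin{assumption}[Experiment]\label{a:exp}
Potential outcomes lie in $[-1/2,1/2]$. The sample $S$ consists of $n$ independent copies of $(X,D,Y)$, where $Y=Y(D)$ and $D$ is a fair coin independent of $\{X,Y(0),Y(1)\}$.
\end{assumption}

A policy is a measurable map $G:\mathcal X\to[0,1]$. We measure its welfare relative to random assignment,
\[
W(G)=\E[\tau(X)\{G(X)-1/2\}],
\qquad W^\star=\sup_GW(G)=\E|\tau(X)|/2.
\]
This normalization affects neither regret nor variance. An algorithm $A$ maps the sample, and possibly an independent seed, to a policy. For $\rho>0$, its expected regret and risk-aware regret are
\[
R(A)=W^\star-\E[W\{A(S)\}],
\qquad
\RA(A)=R(A)+\rho\V[W\{A(S)\}].
\]
Moments are over the sample and the seed, and we suppress their dependence on $P$. With $\MV(Z)=\E(Z)-\rho\V(Z)$, we have $\RA(A)=W^\star-\MV[W\{A(S)\}]$.

A base learner maps each subsample $S_I=(S_i:i\in I)$ to a binary policy $\widehat G_I$, symmetrically in the observations. Complete policy-vote bagging with bag size $m$ is
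\[
A_m(S)=\binom nm^{-1}\sum_{|I|=m}\widehat G_I .
\]

\subsection{The price of tuning}

The researcher has a menu of bag sizes $m_1>\dots>m_K$. Let $Z_k=W\{A_{m_k}(S)\}$ be the bagged welfare, and let $H_k=W(\widehat G_{\{1,\dots,m_k\}})$ be the welfare from a single bag. She knows a bound $v$ on sampling risk. Define
\[
\lambda=\rho v,\qquad s_k=\sqrt{nv/m_k}.
\]
We call $\lambda$ the \emph{risk premium}. Bagging multiplies variance by at most $m_k/n$, so $s_k$ is the corresponding scale of fluctuation for a single bag.

\begin{assumption}[Sampling risk]\label{a:risk}
For every $k$, $\V(Z_k)\leq v$ and $\E\{H_k-\E(H_k)\}^4\leq\mu s_k^4$, where $\mu\geq3$ is a fixed constant.
\end{assumption}

If each $H_k$ has kurtosis at most $\mu$, the assumption holds for every $v\geq\max_k(m_k/n)\V(H_k)$. In particular, it then holds for the variance bound $v=\max_k(m_k/n)Q_{m_k,2}$ of \citet{bos}, where $Q_{m,2}$ is the base learner's mean-squared error for $\tau$.

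\begin{definition}[Price of tuning]
A \emph{tuning problem} consists of a covariate space, a base learner, and a family $\mathcal P$ of populations satisfying Assumptions~\ref{a:exp} and~\ref{a:risk}. The \emph{worst-case excess} of an algorithm and the \emph{price of tuning} are
\[
\mathcal E(A)=\sup_{P\in\mathcal P}\Bigl\{\RA(A)-\min_{k}\RA(A_{m_k})\Bigr\},
\qquad
\Pi_n=\sup_{\text{tuning problems}}\ \inf_A\ \mathcal E(A).
\]
\end{definition}

The infimum ranges over all algorithms, which may depend on the base learner and on $\mathcal P$. Only the population is unknown. The following example shows that the excess can be large in the simplest treatment-choice problem.

\begin{example}[Empirical success rule]\label{ex:es}
Let $X$ be constant and $Y(1)=-Y(0)=\zeta/2$, where $\zeta\in\{-1,1\}$ has mean $\tau$. The base learner treats when the bag average of $2(2D-1)Y$ is nonnegative. Let $n\geq3$ and $\rho=n$. Then
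\[
\sup_\tau\min_{m\in\{1,n\}}\RA(A_m)\leq2\sqrt{\frac{\log n}{n}},
\qquad
\inf_A\sup_\tau\RA(A)\geq\frac1{64\log^2(16n)}.
\]
\end{example}

In the example, the best bag size converges at a polynomial rate, and no algorithm does. Sampling risk there has the parametric order $1/n$. We now turn to flexible learners, whose sampling risk can be much larger.

\section{The exact price}\label{sec:main}

The price depends on where the bag sizes lie relative to the threshold
\[
m^\circ=\frac{n}{\rho^2v}.
\]
Since $m_k/m^\circ=(\lambda/s_k)^2$, the threshold compares the risk premium with the fluctuation of a single bag.

\begin{assumption}[Asymptotic regime]\label{a:regime}
The integers $K\geq2$ and $\ell\in\{0,\dots,K\}$ are fixed, while $\rho$, $v$, and the menu may depend on $n$. As $n\to\infty$:
\begin{enumerate}[label=(\roman*),nosep]
\item $nv\to\infty$, $\sqrt n\,\lambda\to\infty$, and $\lambda\to0$;
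\item $m_k/m^\circ\to\infty$ for $k\leq\ell$ (large bags), and $m_k/m^\circ\to0$ for $k>\ell$ (small bags);
\item $m_1\leq n/3$.
\end{enumerate}
\end{assumption}

Part (i) says that $\sqrt v$ and the premium both dominate the $n^{-1/2}$ error in evaluating a given policy, and that the premium is small relative to the range of outcomes. Part (iii) leaves observations outside each bag. It is used only for the upper bound.

\begin{theorem}[Exact price of tuning]\label{thm:main}
Under Assumption~\ref{a:regime},
\[
\frac{\Pi_n}{\rho v}\longrightarrow c_{K,\ell}=
\begin{cases}
\{\ell/(\ell+1)\}^2,&\ell<K,\\[2pt]
(K-1)/(K+1),&\ell=K.
\end{cases}
\]
\end{theorem}

The theorem combines Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}(i) below. With two bag sizes, the researcher loses none, one quarter, or one third of the premium, according to whether neither, one, or both are large.

For intuition when $\ell=K$, picture a path of populations along which attainable welfare rises. By the Cram\'er-Rao inequality, a statistic whose mean rises steeply must have a large variance. Choose units in which the variance penalty is the squared slope of mean welfare, so that slopes are at most one. The $K$ candidates can climb together while taking turns to slow to slope $t$. At each population, the benchmark uses the candidate that has slowed, and pays $t^2$. An algorithm has only one mean function, so it must keep up with the average slope $(K-1+t)/K$. The difference between the squared slopes is largest at $t=1/(K+1)$, where it equals $(K-1)/(K+1)$.

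\begin{remark}[Calibration]
Take bags of order $n$ and $v=n^{-\alpha}$ with $0<\alpha<1$, as suggested by a nonparametric learning rate. Assumption~\ref{a:regime}(i) becomes $n^{\alpha-1/2}\ll\rho\ll n^\alpha$. Within this range, tuning is asymptotically free if $\rho\ll n^{\alpha/2}$, and costs the fraction $(K-1)/(K+1)$ if $\rho\gg n^{\alpha/2}$. Growth of $\rho$ with $n$ is also what makes subsampling improve the rate in \citet[Corollary~5]{bos}.
\end{remark}

\section{An optimal tuning algorithm}\label{sec:upper}

This section constructs an algorithm that pays no more than the price. We first show that welfare can be steered toward a chosen target. We then design targets for the large and small bags, and join them. Assumptions~\ref{a:exp}--\ref{a:regime} hold throughout. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over tuning problems and populations, and $\|\cdot\|_p$ is the $L_p$ norm.

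\subsection{Steering welfare}

A policy $G$ computed from $S_I$ has the out-of-bag welfare estimate
\begin{equation}\label{eq:oob}
\frac1{n-|I|}\sum_{i\notin I}2(2D_i-1)Y_i\{G(X_i)-1/2\}.
\end{equation}
Call a random variable $Z=Z(P,S)$ \emph{attainable} if there are an algorithm $A$ and a statistic $\widehat Z$, neither depending on $P$, such that
\[
\|W\{A(S)\}-Z\|_2+\|\widehat Z-Z\|_2=O(n^{-1/2}).
\]

\begin{lemma}[Attainable targets]\label{lem:attain}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Fix a finite list of index sets of size at most $2n/3$. For each entry $I$, compute at most $2K$ policies from $S_I$. The average over the list of the largest welfare among these policies is attainable. In particular, each $Z_k$ is attainable.
\item Let $U_1,\dots,U_r$ be attainable, with $r$ fixed. If $F$ is $1$-Lipschitz in the supremum norm and $\min_jz_j\leq F(z)\leq\max_jz_j$, then $F(U_1,\dots,U_r)$ is attainable.
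\end{enumerate}
\end{lemma}

In part (i), the algorithm keeps the policy with the best estimate for each $I$ and averages them. In part (ii), it mixes policies so that the estimated welfare of the mixture equals $F$ at the estimates.

\subsection{Large bags: a soft maximum}

For $\ell\geq1$, combine the large bags through the target
\[
\ZL=\eta\log\Bigl(\frac1\ell\sum_{k\leq\ell}e^{Z_k/\eta}\Bigr),
\qquad
\eta=\frac{2\ell}{(\ell+1)^2}\,\lambda .
\]

\begin{proposition}[Large bags]\label{prop:large}
The target $\ZL$ is attainable, $\V(\ZL)\leq\{1+o(1)\}v$, and $\|\ZL-\E\ZL\|_4=O(\sqrt v)$. Moreover,
\[
\MV(\ZL)\geq\max_{k\leq\ell}\MV(Z_k)-\Bigl\{\frac{\ell-1}{\ell+1}+o(1)\Bigr\}\lambda .
\]
\end{proposition}

The temperature $\eta$ balances two losses. Against a candidate with high weight, the soft maximum gives up some mean welfare but has nearly the same variance. Against a candidate with low weight, it may have more variance but has a higher mean.

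\subsection{Small bags: the better of two}

For $\ell<K$, let $M=m_{\ell+1}$ be the largest small size. For a set $I$ of size $M$, apply bagging within $S_I$ and put $H^\star(I)=\max_{k>\ell}W\{A_{m_k}(S_I)\}$. Define
\begin{align*}
\ZS&=\text{the average of }H^\star(I)\text{ over all }I\text{ of size }M,\\
\ZS^+&=\text{the average of }\max\{H^\star(I),H^\star(I')\}\text{ over all disjoint }I,I'\text{ of size }M.
\end{align*}

\begin{proposition}[Small bags]\label{prop:small}
Both targets are attainable, $\E\ZS\geq\max_{k>\ell}\E Z_k$, and $\|\ZS-\E\ZS\|_4=O(\sqrt v)$. The number $\sigma=\sd\{H^\star(I)\}/s_{\ell+1}$ is $O(1)$, and
\[
\V(\ZS)\leq\sigma^2v,\qquad
\V(\ZS^+)\leq4\sigma^2v,\qquad
\E\ZS^+-\E\ZS\geq c_0\sigma^3s_{\ell+1},
\]
where $c_0>0$ depends only on $K$ and $\mu$.
\end{proposition}

This explains the threshold. If a bag size has appreciable sampling risk, then its individual bags differ in welfare by order $s_k$. Keeping the better of two bags gains that much in mean. Below $m^\circ$ we have $s_k\gg\lambda$, so the gain more than pays the premium.

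\subsection{Upper bound}

Set $Z^\dagger=\ZL$ if $\ell=K$, and $Z^\dagger=\ZS^+$ if $\ell=0$. In the remaining case, let $r=\ell/(\ell+1)$ and define $u$ by
\[
u(0)=0,\qquad u'(y)=\min\{1,(r+y/2)_+\}.
\]
With $\delta=(m_{\ell+1}/m^\circ)^{1/4}\to0$, set
\[
\Phi=\ZS+\lambda\,u\Bigl(\frac{\ZL-\ZS}{\lambda}\Bigr),
\qquad
Z^\dagger=(1-\delta)\Phi+\delta\max\{\ZS,\ZS^+,\ZL\}.
\]
For large $n$, Lemma~\ref{lem:attain} supplies an algorithm $A^\dagger$ that attains $Z^\dagger$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{a:exp}--\ref{a:regime}, uniformly over tuning problems and populations,
\[
\RA(A^\dagger)\leq\min_k\RA(A_{m_k})+\{c_{K,\ell}+o(1)\}\lambda .
\]
If $\ell=0$, the stronger bound $\RA(A^\dagger)\leq\min_kR(A_{m_k})+o(\lambda)$ holds.
\end{theorem}

The algorithm uses the base learner, the menu, $\rho$, $v$, and the estimates \eqref{eq:oob}. It does not use $\mathcal P$, and it never estimates a variance.

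\section{Lower bounds}\label{sec:lower}

This section shows that no algorithm does better. We embed a deterministic path problem in policy learning, then use it to bound all algorithms and to examine selection rules.

Say that \emph{the frontier is estimable} in a sequence of tuning problems if there are statistics $\widehat R_k,\widehat V_k$ such that
\begin{equation}\label{eq:estimable}
\max_k\frac{|\widehat R_k-R(A_{m_k})|}{\lambda}
+\max_k\frac{|\widehat V_k-\V(Z_k)|}{v}\longrightarrow0
\end{equation}
in probability, uniformly over $\mathcal P$.

\subsection{A path of populations}

Fix $T>0$. A \emph{profile} is a function $f:\mathbb R\to\mathbb R$ that is nonnegative on $[0,T]$ and has a Lipschitz derivative with $\sup|f'|<1$.

\begin{proposition}[Embedding]\label{prop:embed}
Suppose Assumption~\ref{a:regime}(i) holds. Fix $\ell\geq1$ and profiles $f_1,\dots,f_\ell$, and let $f^\star=\max_kf_k$. Let $n\geq m_1>\dots>m_\ell$ satisfy $m_\ell/m^\circ\to\infty$. Give any further sizes on the menu the profile $f_k\equiv0$.

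For all large $n$, there is a tuning problem $\mathcal P=\{P_{\theta,\xi}\}$, with $\theta\in[0,T]$ and $\xi$ in a finite set, in which the further sizes have $Z_k\equiv0$ and the following hold. The $o(1)$ terms are uniform in $\theta,\xi,k,A$, and $E$.
\begin{enumerate}[label=(\roman*),nosep]
\item $R(A_{m_k})=\lambda\{f^\star(\theta)-f_k(\theta)+o(1)\}$ and $\V(Z_k)=v\{f_k'(\theta)^2+o(1)\}$.
\item The frontier is estimable.
\item For every algorithm $A$, there are $\xi$ and a Lipschitz function $w\leq f^\star$ on $[0,T]$ such that, under $P_{\theta,\xi}$ for almost every $\theta$,
\[
f^\star(\theta)-w(\theta)+w'(\theta)^2\leq\{1+o(1)\}\RA(A)/\lambda+o(1).
\]
\item For every event $E$ determined by the sample and seed, there is $\xi$ such that $\theta\mapsto\Pp_{\theta,\xi}(E)$ is within $o(1)$ of a continuous function.
\end{enumerate}
\end{proposition}

In the construction, treatment helps or harms each of many covariate cells according to an unknown sign vector $\xi$. Outcomes reveal a negligible share of the signs. Rare units carry some of the signs in their covariates, which caps the welfare that any algorithm can reach. All effects satisfy $|\tau|\in\{0,1\}$, so the margin condition of \citet{bos} holds with every exponent.

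\subsection{All algorithms}

Staircase profiles turn the embedding into a lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{a:regime}(i)--(ii) holds, and fix $\eps>0$. Each statement below holds, for all large $n$, in some sequence of tuning problems with an estimable frontier.
\begin{enumerate}[label=(\roman*),nosep]
\item Every algorithm has $\mathcal E(A)\geq(c_{K,\ell}-\eps)\lambda$.
\item Provided $\ell\geq2$: $\min_k\RA(A_{m_k})\leq\eps\lambda$ at every population, while every algorithm has $\RA(A)\geq\{(1-1/\ell)^2-\eps\}\lambda$ at some population.
\end{enumerate}
\end{theorem}

Part (ii) excludes an oracle inequality with remainder $o(\lambda)$, however large its leading constant. The same argument applies to the full candidate class $\{A_m:1\leq m\leq n\}$ of \citet{bos}.

\begin{corollary}[All bag sizes]\label{cor:full}
Suppose Assumption~\ref{a:regime}(i) holds, $\rho^2v\to\infty$, and the menu is $\{1,\dots,n\}$. Fix $\eps>0$. For all large $n$, there is a tuning problem in which $\min_m\RA(A_m)\leq\eps\lambda$ at every population, while every algorithm has $\RA(A)\geq(1-\eps)\lambda$ at some population.
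\end{corollary}

In that problem, each population has a bag size with almost no regret and almost no sampling risk. Yet no algorithm can guarantee appreciably less than the full premium.

\subsection{Selecting a bag size}\label{sec:selection}

A \emph{selection rule} outputs $A_{m_{\hat k}}(S)$, where $\hat k$ depends on the sample and seed. A \emph{plug-in rule} is a selection rule in which $\hat k$ minimizes $\widehat R_k+\rho\widehat V_k$ for some estimates satisfying \eqref{eq:estimable}.

\begin{theorem}[Selection rules]\label{thm:select}
Suppose Assumption~\ref{a:regime}(i)--(ii) holds with $\ell\geq1$, and fix $\eps>0$. There is a sequence of tuning problems with an estimable frontier in which:
\begin{enumerate}[label=(\roman*),nosep]
\item for all large $n$, every selection rule has $\mathcal E(A)\geq(1-\eps)\lambda$;
\item every sequence of plug-in rules has $\mathcal E(A)/\lambda\to\infty$.
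\end{enumerate}
\end{theorem}

A plug-in rule changes its choice as the population changes. Somewhere along the way, it must be undecided between policies whose welfare differs by order $\lambda$. That gamble has variance of order $\lambda^2$, which far exceeds $v$.

\begin{remark}[The role of the criterion]
By Lemma~\ref{lem:attain}, $\max_kZ_k$ is attainable when $m_1\leq n/3$. Up to an error of order $n^{-1/2}$ in $L_2$, one algorithm therefore does at least as well as every bag size in every sample. Tuning is costly because mean-variance preferences need not respect stochastic dominance, a feature noted by \citet[Remark~5]{bos}. Our lower bounds are statements about that criterion and not about expected utility.
\end{remark}

\section{Discussion}\label{sec:discussion}

Under risk-aware regret, being able to identify the best bag size does not mean being able to match it. In our setting, tuning is asymptotically free below the threshold $n/(\rho^2v)$. Above the threshold, it costs an explicit fraction of the premium. In both cases the minimax price is attained without estimating sampling variances, given the bound $v$.

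The results have limits. The exact constants are worst-case over base learners, and the hard learners are artificial. They obey Assumption~\ref{a:risk}, but we do not claim that they obey a prescribed rate for estimating $\tau$. Example~\ref{ex:es} shows that tuning can also be costly for a standard learner, although it lies outside Assumption~\ref{a:regime}. We have not determined the price when some bag size has the same order as the threshold, or when $v$ is unknown.

\appendix

\section{Proof for Section 2}

\begin{proof}[Proof of Example~\ref{ex:es}]
The observed score $2(2D-1)Y$ equals $\zeta$, and $W(G)=\tau(G-1/2)$.
\begin{enumerate}
\item \emph{The best bag size.} The policy $A_1(S)$ is the share of positive scores, so $\RA(A_1)\leq|\tau|/2+\tau^2/4\leq|\tau|$. By Hoeffding's inequality, $A_n$ errs with probability at most $e^{-n\tau^2/2}$, so $\RA(A_n)\leq2ne^{-n\tau^2/2}$. Use the first bound when $\tau^2\leq3\log n/n$ and the second otherwise.

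\item \emph{Any algorithm.} Let $g(\tau)=\E_\tau A(S)$ and $B=\sup_\tau\RA(A)$. We may assume $B\leq1/8$. The regret at $\tau=\pm1/2$ then forces $g(1/2)-g(-1/2)\geq1/2$. For $|\tau|\leq1/2$, the Fisher information is at most $4n$, so the Cram\'er-Rao inequality gives $|g'|\leq2\sqrt n\,\sd\{A(S)\}$. Since $\sd\{A(S)\}\leq1/2$ and $n\tau^2\V\{A(S)\}\leq B$,
\[
|g'(\tau)|\leq\min\{\sqrt n,\ 2\sqrt B/|\tau|\}.
\]
Integrating, with a split at $|\tau|=1/(8\sqrt n)$, gives $1/2\leq1/4+2\sqrt B\log(16n)$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs for Section 4}

Because $W$ is affine, $Z_k$ is a $U$-statistic with kernel $H_k$. We use two standard bounds.

\begin{lemma}[Moments of $U$-statistics]\label{lem:u}
Let $U$ be a $U$-statistic of $n$ i.i.d.\ observations with a bounded symmetric kernel $H$ of order $m\leq n$. Then
\[
\V(U)\leq\frac mn\V(H),\qquad
\E(U-\E U)^4\leq12\Bigl(\frac mn\Bigr)^2\E(H-\E H)^4 .
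\]
\end{lemma}

\begin{proof}
The first bound is due to \citet{h48}. For the second, write $U$ as an average over permutations of means of $B=\lfloor n/m\rfloor\geq n/(2m)$ independent copies of $H$, as in \citet{h63}. Each such mean has fourth central moment at most $3B^{-2}\E(H-\E H)^4$. Jensen's inequality completes the proof.
\end{proof}

In particular, Assumption~\ref{a:risk} gives $\|Z_k-\E Z_k\|_4=O(\sqrt v)$. We also use the bound $\V(\max_jU_j)\leq\sum_j\V(U_j)$, which follows from $|\max_jU_j-\max_j\E U_j|\leq\max_j|U_j-\E U_j|$.

\begin{proof}[Proof of Lemma~\ref{lem:attain}]
We take the two parts in order.
\begin{enumerate}
\item Given $S_I$, the estimate \eqref{eq:oob} averages at least $n/3$ independent variables in $[-1/2,1/2]$ with mean $W(G)$. The largest error $e_I$ among at most $2K$ policies therefore satisfies $\E e_I^2\leq3K/(2n)$. Keep the policy with the largest estimate. That estimate is within $e_I$ of the largest welfare, and the welfare of that policy is within $2e_I$ of it. Average the kept policies and their estimates over the list. Affinity of $W$ and Minkowski's inequality give (i).

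\item Let $(B_j,\widehat U_j)$ be an algorithm and a statistic attaining $U_j$, and put
\[
e=\max_j\bigl[|W\{B_j(S)\}-U_j|+|\widehat U_j-U_j|\bigr].
\]
Since $F(\widehat U)$ lies between the smallest and largest estimates, there are measurable probability weights $p_j$ with $\sum_jp_j\widehat U_j=F(\widehat U)$. The policy $\sum_jp_jB_j(S)$ has welfare within $e$ of $F(\widehat U)$, and $|F(\widehat U)-F(U)|\leq e$. Finally, $\|e\|_2=O(n^{-1/2})$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $F(z)=\eta\log(\ell^{-1}\sum_ke^{z_k/\eta})$, $w_k=\E Z_k$, and $p=\nabla F(w)$. The function $F$ is convex, its gradient is a probability vector, and it lies between the smallest and largest coordinates. Hence $\ZL$ is attainable. The bound $|\ZL-F(w)|\leq\max_k|Z_k-w_k|$ gives the fourth-moment claim. The rest takes three steps.
\begin{enumerate}
\item \emph{Linearization.} The Hessian satisfies $0\leq x^\top\nabla^2F\,x\leq\|x\|_\infty^2/\eta$. Thus
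\[
\ZL=F(w)+\sum_kp_k(Z_k-w_k)+e,\qquad\|e\|_2=O(v/\lambda).
\]
Since $\lambda\gg s_\ell\geq\sqrt v$, the remainder is $o(\sqrt v)$. Therefore $\V(\ZL)\leq\{\sum_kp_k\sd(Z_k)\}^2+o(v)$, which gives the variance claim. Jensen's inequality gives $\E\ZL\geq F(w)$.

\item \emph{Comparison with candidate $j$.} By the formula for the gradient, $w_j-F(w)=\eta\log(\ell p_j)$. By the Cauchy-Schwarz inequality with the unit vector $(p_j,\sqrt{1-p_j^2})$,
\[
\Bigl\{\sum_kp_k\sd(Z_k)\Bigr\}^2
\leq\{p_j\sd(Z_j)+(1-p_j)\sqrt v\}^2
\leq\V(Z_j)+\frac{1-p_j}{1+p_j}\,v .
\]
Consequently $\MV(Z_j)-\MV(\ZL)\leq\lambda\psi(p_j)+o(\lambda)$, where
\[
\psi(p)=\frac{2\ell}{(\ell+1)^2}\log(\ell p)+\frac{1-p}{1+p}.
\]

\item \emph{The worst weight.} We have $p\psi'(p)=2\ell/(\ell+1)^2-2p/(1+p)^2$. This decreases on $(0,1]$ and vanishes at $p=1/\ell$. Hence $\psi\leq\psi(1/\ell)=(\ell-1)/(\ell+1)$.\qedhere
\end{enumerate}
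\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Attainability follows from Lemma~\ref{lem:attain}(i), because $2M\leq2n/3$. Since $\E[W\{A_{m_k}(S_I)\}]=\E H_k=\E Z_k$, we have $\E\ZS\geq\max_{k>\ell}\E Z_k$. Write $s=s_{\ell+1}$, and let $\Delta=H^\star(I)-H^\star(I')$ for disjoint $I,I'$.
\begin{enumerate}
\item \emph{Fourth moments.} Lemma~\ref{lem:u} with sample size $M$ bounds the fourth central moment of $W\{A_{m_k}(S_I)\}$ by $12\mu s^4$. A difference of maxima is at most the largest absolute difference, so
\[
\|H^\star(I)-\E H^\star(I)\|_4\leq\|\Delta\|_4=O(s).
\]
Hence $\sigma=O(1)$. Lemma~\ref{lem:u} with sample size $n$ gives $\|\ZS-\E\ZS\|_4=O(\sqrt v)$ and $\V(\ZS)\leq(M/n)\sigma^2s^2=\sigma^2v$.

\item \emph{Variance of the better of two.} The target $\ZS^+$ is a $U$-statistic of order $2M$. Its kernel is the symmetrization of $\max\{H^\star(I),H^\star(I')\}$, so the kernel has variance at most $2\sigma^2s^2$. Thus $\V(\ZS^+)\leq4\sigma^2v$.

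\item \emph{Gain in mean.} We have $\E\ZS^+-\E\ZS=\E|\Delta|/2$ and $\E\Delta^2=2\sigma^2s^2$. H\"older's inequality gives $(\E\Delta^2)^{3/2}\leq\E|\Delta|\,\|\Delta\|_4^2$. With Step~1, this yields $\E|\Delta|\geq2c_0\sigma^3s$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In every case $\V(Z^\dagger)=O(v)$, since $Z^\dagger$ is a Lipschitz function of at most three variables with variance $O(v)$. Attainability and Assumption~\ref{a:regime}(i) give
\[
\bigl|\MV[W\{A^\dagger(S)\}]-\MV(Z^\dagger)\bigr|
=O\bigl(n^{-1/2}+\rho\sqrt{v/n}+\rho/n\bigr)=o(\lambda).
\]
It remains to bound $\MV(Z^\dagger)$. Proposition~\ref{prop:large} settles the case $\ell=K$. For $\ell<K$, let $\delta=(m_{\ell+1}/m^\circ)^{1/4}$, so that $s_{\ell+1}=\lambda/\delta^2$.
\begin{enumerate}
\item \emph{Only small bags.} If $\ell=0$, Proposition~\ref{prop:small} gives
\[
\MV(\ZS^+)\geq\max_k\E Z_k+\lambda(c_0\sigma^3/\delta^2-4\sigma^2)\geq\max_k\E Z_k-O(\delta^4\lambda).
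\]
This is the stronger bound in the theorem. From now on, let $0<\ell<K$.

\item \emph{Properties of $u$.} Integration gives $u(y)=(r+y/2)_+^2-r^2$ for $y\leq2(1-r)$, and $u(y)=y-(1-r)^2$ for larger $y$. Thus $u$ is convex, $u'$ is $1/2$-Lipschitz, and
\begin{equation}\label{eq:u}
u'(y)^2-u(y)\leq r^2,\qquad y-u(y)\leq(1-r)^2\qquad\text{for all }y.
\end{equation}
Also, $u(y)\leq1$ whenever $u'(y)<1$.

\item \emph{Variance.} Put $y=(\E\ZL-\E\ZS)/\lambda$ and $p=u'(y)$. The fourth-moment bounds in Propositions~\ref{prop:large} and~\ref{prop:small} give
\[
\Phi=\E\ZS+\lambda u(y)+p(\ZL-\E\ZL)+(1-p)(\ZS-\E\ZS)+e,
\]
with $e\geq0$ and $\|e\|_2=O(v/\lambda)=o(\sqrt v)$. The term $\delta\max\{\ZS,\ZS^+,\ZL\}$ has standard deviation $O(\delta\sqrt v)$. Since $\sigma=O(1)$, there is a constant $C$ with
\[
\rho\V(Z^\dagger)\leq\rho p^2\V(\ZL)+C\sigma\lambda\1\{p<1\}+o(\lambda).
\]

\item \emph{Mean.} The difference $Z^\dagger-\Phi$ is nonnegative and at least $\delta(\ZS^+-\Phi)$. If $p<1$, Steps~2 and~3 give $\E\Phi\leq\E\ZS+2\lambda$ for large $n$. Hence
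\[
\E Z^\dagger\geq\E\ZS+\lambda u(y)+\lambda(c_0\sigma^3/\delta-2\delta)\1\{p<1\}.
\]
Because $\sup_{\sigma\geq0}(C\sigma-c_0\sigma^3/\delta)=O(\sqrt\delta)$, we obtain
\begin{equation}\label{eq:join}
\MV(Z^\dagger)\geq\E\ZS+\lambda u(y)-\rho p^2\V(\ZL)-o(\lambda).
\end{equation}

\item \emph{Two comparisons.} Using $\V(\ZL)\leq\{1+o(1)\}v$ and the first inequality in \eqref{eq:u}, the right side of \eqref{eq:join} is at least
\[
\E\ZS-r^2\lambda-o(\lambda)\geq\max_{k>\ell}\MV(Z_k)-r^2\lambda-o(\lambda).
\]
Using $p\leq1$ and the second inequality, it is also at least $\MV(\ZL)-(1-r)^2\lambda-o(\lambda)$. Proposition~\ref{prop:large} and the identity $(\ell-1)/(\ell+1)+(1-r)^2=r^2$ finish the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs for Section 5}

\subsection{A path of populations}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Constants may depend on $T$ and the profiles. Put $L=\lambda/s_\ell\to\infty$ and
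\[
J=\Bigl\lceil\frac{\sqrt L}{4\lambda}\Bigr\rceil,\qquad
h=\frac1{4J},\qquad
q=\frac{\sqrt L}{m_\ell},\qquad
b=\frac{2\lambda}{\sqrt{nv}}.
\]
Then $h\sim\lambda/\sqrt L=s_\ell\sqrt L$, so $\sqrt v\leq s_\ell\ll h\ll\lambda$. Also $b\to0$. Since $L^2=\lambda^2m_\ell/(nv)=o(m_\ell)$, we have $m_\ell\to\infty$ and $q\to0$. The argument has seven steps.
\begin{enumerate}
\item \emph{The populations.} There are $J$ ordered blocks of $N$ cells each, where $N$ is chosen in Step~5. Let $\xi\in\{-1,1\}^{JN}$. Put
\[
x_\theta=\lambda f^\star(\theta)/h+2,\qquad
j_\theta=\lceil x_\theta\rceil,\qquad
\nu_\theta(j)=\cos^2\Bigl(\frac\pi2\min\{|x_\theta-j|,1\}\Bigr).
\]
Thus $\nu_\theta$ is a probability distribution on $\{\lfloor x_\theta\rfloor,\lceil x_\theta\rceil\}$. For large $n$, $j_\theta\leq J$ because $\lambda\to0$. Call the first $j_\theta$ blocks \emph{active}. Under $P_{\theta,\xi}$, a unit has one of four types, and its covariate records the type.
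\begin{itemize}[nosep]
\item With probability $1/2$, it is a \emph{recipient}. Its covariate $(c,z)$ is a uniform cell and an independent uniform number in $[0,1]$. Its outcomes are $Y(1)=-Y(0)=\zeta/2$, where $\zeta=\xi_c$ in active blocks and $\zeta$ is an independent fair sign elsewhere.
\item With probability $(1\pm b\theta)/8$, it is a \emph{signal} with covariate $\chi=\pm1$. Set $\chi=0$ for all other types.
\item With probability $q\nu_\theta(j)$, it is a \emph{messenger of level $j$}. Its covariate lists $j$ and the signs $\xi_c$ in the first $j$ blocks.
\item With probability $1/4-q$, it is \emph{blank}.
\end{itemize}
Units other than recipients have zero potential outcomes. The covariate space embeds in $\mathbb R^2$, and Assumption~\ref{a:exp} holds with a fair treatment coin. Oracle welfare is $W^\star=hj_\theta$, so
\begin{equation}\label{eq:oracle}
\lambda f^\star(\theta)\leq W^\star\leq\lambda f^\star(\theta)+3h .
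\end{equation}

\item \emph{The base learner.} Consider a bag $I$ of size $m_k$ with $k\leq\ell$. Let $\hat\theta_I=4(bm_k)^{-1}\sum_{i\in I}\chi_i$, which is unbiased for $\theta$. Let $\Lambda_I$ be the highest messenger level in the bag, or zero if there is no messenger. Read the signs in the first $\Lambda_I$ blocks from a messenger of that level, breaking ties by a fixed ordering of covariates. Let $H$ be the projection of $\lambda f_k(\hat\theta_I)$ onto $[-h\Lambda_I,h\Lambda_I]$.

Treat a recipient in one of the first $\Lambda_I$ blocks when
\[
z\leq\frac12+\frac{\xi_cH}{2h\Lambda_I}.
\]
Treat any other recipient when $z\leq1/2$, and treat no one else. Since $\Lambda_I\leq j_\theta$, this policy has welfare $H/(4Jh)=H$. At every other bag size, treat exactly the recipients with $z\leq1/2$, which gives welfare zero. The learner is symmetric and does not depend on $(\theta,\xi)$.

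\item \emph{Expansion of single-bag welfare.} Let $\Delta_I=\lambda(\hat\theta_I-\theta)$. It is the mean of $m_k$ independent copies of $2\sqrt{nv}\,\chi-\lambda\theta$. These are centered, have variance $nv-\lambda^2\theta^2$, and are bounded by $3\sqrt{nv}$ for large $n$. Hence
\[
\|\Delta_I\|_8=O(s_k),\qquad\E\Delta_I^4\leq\{3+o(1)\}s_k^4 .
\]
Write $H=\lambda f_k(\theta)+f_k'(\theta)\Delta_I+e_I$. We have $|\lambda f_k(\hat\theta_I)|\leq\lambda f^\star(\theta)+|\Delta_I|$. If the bag contains a messenger, then $h\Lambda_I\geq\lambda f^\star(\theta)+h$, so the projection moves its argument by at most $(|\Delta_I|-h)_+\leq\Delta_I^2/h$. Together with Taylor's formula, this gives
\[
|e_I|\leq C\Delta_I^2/\lambda+\Delta_I^2/h+(C\lambda+|\Delta_I|)\1\{\Lambda_I=0\}.
\]
Since $\Pp(\Lambda_I=0)\leq e^{-qm_k}$, H\"older's inequality yields
\[
\|e_I\|_4/s_k=O\bigl\{s_k/h+(\lambda/s_k)e^{-qm_k/8}\bigr\}.
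\]
Now $s_k\leq s_\ell\ll h$, $qm_k\geq\sqrt L\to\infty$, and $\lambda/s_k=L\sqrt{m_k/m_\ell}\leq(qm_k)^2$. Therefore $\|e_I\|_4=o(s_k)$.

\item \emph{Parts (i) and (ii).} Averaging over bags gives
\[
Z_k=\lambda f_k(\theta)+f_k'(\theta)\lambda(\hat\theta-\theta)+\bar e,
\]
where $\hat\theta=4(bn)^{-1}\sum_{i\leq n}\chi_i$ and $\bar e$ is the average of $e_I$. Here $\V(\lambda\hat\theta)=\{1-o(1)\}v$ and $\E\bar e=o(\lambda)$. Lemma~\ref{lem:u} gives $\sd(\bar e)=o(\sqrt v)$. With \eqref{eq:oracle}, this proves (i).

Since $\sup|f_k'|<1$ and $\mu\geq3$, these expansions also verify Assumption~\ref{a:risk} for large $n$. Finally, $\E(\hat\theta-\theta)^2\leq v/\lambda^2\to0$, and the functions $f^\star-f_k$ and $(f_k')^2$ are Lipschitz. Substituting $\hat\theta$ in the formulas of (i) proves (ii).

\item \emph{Unrevealed signs are useless.} Let $\omega$ record the type, signal, and level of each sampled unit. It ranges over a finite set $\Omega$ that does not depend on $N$, and its law $p_\theta$ depends on neither $N$ nor $\xi$. Let $\Lambda=\Lambda(\omega)$ be the highest level, or zero if there is none. For $\Lambda\leq j\leq J$, let $\E_{\omega,j,\xi}$ denote expectation over the sample and seed, given $\omega$, when the first $j$ blocks are active. In that case the welfare of an algorithm $A$ is
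\[
Z^{(j)}=\frac1{2JN}\sum_{c\text{ in the first }j\text{ blocks}}\xi_c\Bigl[\int_0^1\{A(S)\}(c,z)\,dz-\frac12\Bigr].
\]
Fix $\omega$, $j$, and the signs in the first $\Lambda$ blocks. Draw the remaining signs uniformly, and write $\E_\xi$ for the expectation over them. We make two observations.

First, given the sample and seed, the signs of unsampled cells beyond block $\Lambda$ are independent and fair. At most $n$ cells are sampled, so
\begin{equation}\label{eq:hidden1}
\E_\xi\E_{\omega,j,\xi}|Z^{(j)}-Z^{(\Lambda)}|\leq\frac{n+\sqrt{JN}}{4JN}.
\end{equation}

Second, let $\varphi$ be a function of the sample and seed with $|\varphi|\leq1$. The number $\varphi_0=\E_{\omega,\Lambda,\xi}\varphi$ does not depend on the remaining signs. The quantity $\E_\xi(\E_{\omega,j,\xi}\varphi-\varphi_0)^2$ is the expected product of $\varphi-\varphi_0$ over two copies of the sample and seed that are independent given $\xi$. The recipients in the two copies occupy distinct cells except with probability at most $2n^2/(JN)$. Given distinct cells, their values of $\zeta$ beyond block $\Lambda$ are independent fair signs, whatever the value of $j$. For $j=\Lambda$ the expected product is zero, and the product is always bounded by $4$. Hence
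\begin{equation}\label{eq:hidden2}
\E_\xi(\E_{\omega,j,\xi}\varphi-\E_{\omega,\Lambda,\xi}\varphi)^2\leq\frac{16n^2}{JN}.
\end{equation}

The variable $Z^{(\Lambda)}$ is a function of the sample and seed, because the signs it uses are revealed. Apply \eqref{eq:hidden2} to it, add \eqref{eq:hidden1}, average over all signs, and sum over $(\omega,j)$. The result is at most $C|\Omega|Jn/\sqrt N$, for every algorithm. Choose $N$ so that this is at most $\gamma=\sqrt v/n$. Then each $A$ admits a single $\xi$ for which
\begin{equation}\label{eq:hidden3}
|\E_{\omega,j,\xi}Z^{(j)}-g(\omega)|\leq\gamma\quad\text{for all }\omega\text{ and }j\geq\Lambda(\omega),
\end{equation}
where $g(\omega)=\E_{\omega,\Lambda,\xi}Z^{(\Lambda)}$ does not depend on $\theta$.

Note that $\Lambda(\omega)\leq j_\theta$ whenever $p_\theta(\omega)>0$. The same argument with $\varphi=\1_E$ therefore gives a $\xi$ for which $\Pp_{\theta,\xi}(E)$ is within $\gamma$ of $\sum_\omega p_\theta(\omega)\E_{\omega,\Lambda,\xi}\1_E$. This sum is continuous in $\theta$, which proves (iv).

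\item \emph{Fisher information.} The square roots of the probabilities in Step~1 are Lipschitz in $\theta$, so all are differentiable at almost every $\theta$. At such a point, let $\mathcal I(\theta)=4\sum_\omega\{\partial_\theta\sqrt{p_\theta(\omega)}\}^2$, which is $n$ times the information in one unit. Signals contribute $b^2/\{4(1-b^2\theta^2)\}$ per unit. Each $\sqrt{\nu_\theta(j)}$ has Lipschitz constant at most $\pi\lambda/(2h)$. At most two of them are positive, and the others are at a minimum and have derivative zero. Hence
\[
\mathcal I(\theta)\leq\frac{nb^2}{4(1-b^2T^2)}+\frac{2\pi^2nq\lambda^2}{h^2}=\{1+o(1)\}\frac{\lambda^2}{v},
\]
because $nb^2/4=\lambda^2/v$ and $nvq/h^2\sim L^{-1/2}$.

\item \emph{Part (iii).} Take $\xi$ from \eqref{eq:hidden3}, and define the Lipschitz function $\bar g(\theta)=\sum_\omega p_\theta(\omega)g(\omega)$. By \eqref{eq:hidden3} and the law of total variance,
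\[
|\E[W\{A(S)\}]-\bar g(\theta)|\leq\gamma,\qquad
\sd_\theta\{g(\omega)\}\leq\sd[W\{A(S)\}]+\gamma .
\]
Almost everywhere, $\bar g'=2\sum_\omega(g-\bar g)\sqrt{p_\theta}\,\partial_\theta\sqrt{p_\theta}$. The Cauchy-Schwarz inequality gives $(\bar g')^2\leq\mathcal I(\theta)\V_\theta\{g(\omega)\}$.

Set $w=(\bar g-3h-\gamma)/\lambda$. By \eqref{eq:oracle}, $w\leq f^\star$ and $f^\star-w\leq R(A)/\lambda+o(1)$. By Step~6, $(w')^2\leq\{1+o(1)\}\V[W\{A(S)\}]/v+o(1)$. Since $1/v=\rho/\lambda$, adding the last two bounds proves (iii).\qedhere
\end{enumerate}
\end{proof}

\subsection{All algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\ell=0$, take a single population with $\tau\equiv0$, so that every excess is zero. Let $\ell\geq1$. It suffices to prove the bounds with $O(\eps)$ in place of $\eps$, for all small $\eps$.
\begin{enumerate}
\item \emph{Staircases.} Fix $t\in[0,1)$ and $\theta_1\geq0$. Put
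\[
\bar a=\frac{\ell-1+t}{\ell},\qquad T=\theta_1+\frac5\eps,\qquad
\phi(\theta)=\min(\theta,\theta_1)+\bar a(\theta-\theta_1)_+ .
\]
For a small $\delta>0$, choose a Lipschitz function $a:\mathbb R\to[t,1)$ of period one that equals $t$ on $[0,1/\ell]$ and has mean within $\delta$ of $\bar a$. For $k\leq\ell$, define $f_k$ by $f_k(0)=0$ and
\[
f_k'(\theta)=
\begin{cases}
1-\delta,&\theta\leq\theta_1-\delta,\\
a(\theta/\delta-k/\ell),&\theta\geq\theta_1,
\end{cases}
\]
with $f_k'$ linear in between. These functions are profiles. Fix $\delta$ so small that $|f_k-\phi|\leq\eps$ on $[0,T]$. At every $\theta\geq\theta_1$, some $k\leq\ell$ has $f_k'(\theta)=t$.

\item \emph{A differential inequality.} Use the tuning problem of Proposition~\ref{prop:embed}. There $\min_k\RA(A_{m_k})\leq\{1+o(1)\}\lambda$ at every population. We need only consider algorithms with $\mathcal E(A)\leq\lambda$, for which $\RA(A)/\lambda$ is bounded. Parts (i) and (iii) of the proposition give a Lipschitz $w$ with $w(0)\leq0$ and
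\begin{equation}\label{eq:ode}
(w')^2-w+f_k-(f_k')^2\leq c\quad\text{almost everywhere, for every $k$ on the menu,}
\end{equation}
where $c=\mathcal E(A)/\lambda+o(1)$.

\item \emph{The algorithm cannot fall behind.} Let $d=\phi-w$. By Step~1 and \eqref{eq:ode}, almost everywhere on $[\theta_1,T]$,
\begin{equation}\label{eq:lag}
(w')^2\leq c+t^2+\eps-d .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
d(\theta_1)\leq c+t^2-\bar a^2+2\eps .
\end{equation}
Suppose not. Wherever $d>d(\theta_1)-\eps/2$, inequality \eqref{eq:lag} gives $(w')^2\leq\bar a^2-\eps/2$, and hence $d'=\bar a-w'\geq\eps/4$. So $d$ can never fall to $d(\theta_1)-\eps/2$, and it grows at rate at least $\eps/4$ throughout $[\theta_1,T]$. Then $d(T)\geq d(\theta_1)+5/4>c+t^2+\eps$. Since $d$ is continuous, this contradicts \eqref{eq:lag} near $T$.

\item \emph{The case $\ell=K$.} Take $t=1/(\ell+1)$, so that $\bar a=\ell/(\ell+1)$ and $\bar a^2-t^2=(\ell-1)/(\ell+1)$. Take $\theta_1=0$. Since $d(0)\geq0$, \eqref{eq:claim} gives $c\geq(\ell-1)/(\ell+1)-2\eps$.

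\item \emph{The case $\ell<K$.} Keep $t=1/(\ell+1)$ and take $\theta_1=2/(\ell+1)$. Then $\bar a^2-t^2=1-\theta_1$, and \eqref{eq:claim} becomes $w(\theta_1)+c\geq1-2\eps$.

The menu also contains the zero profile, so \eqref{eq:ode} gives $(w')^2\leq w+c$. Thus $w+c\geq0$, and $\sqrt{w+c}$ grows at rate at most $1/2$, as one sees by differentiating $\sqrt{w+c+x}$ and letting $x\downarrow0$. Since $w(0)\leq0$,
\[
\sqrt{1-2\eps}\leq\sqrt c+\frac1{\ell+1}.
\]
Hence $c\geq\{\ell/(\ell+1)\}^2-O(\eps)$. With Step~4, this proves (i).

\item \emph{Part (ii).} Take $t=\theta_1=0$. At each $\theta$, some large bag has $f_k'=0$ and $f^\star-f_k\leq2\eps$. Hence $\min_k\RA(A_{m_k})\leq\{2\eps+o(1)\}\lambda$. Inequality \eqref{eq:claim} gives $c\geq(1-1/\ell)^2-2\eps$, and $\sup_P\RA(A)\geq\mathcal E(A)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Fix $\ell\geq2$ with $(1-1/\ell)^2\geq1-\eps/2$. The $\ell$ largest sizes satisfy $m_k/m^\circ\sim\rho^2v\to\infty$. Proposition~\ref{prop:embed} places no restriction on the number or size of the remaining bags, so Steps~1--3 and~6 above apply unchanged.
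\end{proof}

\subsection{Selecting a bag size}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
We may assume $\eps\leq1/4$ and prove (i) with $4\eps$ in place of $\eps$. Apply Proposition~\ref{prop:embed} with $T=2$, the single profile $f_1(\theta)=\eps+(1-\eps)\theta$ at size $m_1$, and zero profiles elsewhere. Then
\begin{equation}\label{eq:bench}
\min_k\RA(A_{m_k})=\lambda\bigl[\min\{f_1(\theta),(1-\eps)^2\}+o(1)\bigr].
\end{equation}
A selection rule has welfare $Z=Z_1\1_E$, where $E=\{\hat k=1\}$. Take $\xi$ from part (iv) of the proposition, and write $\varpi(\theta)=\Pp_{\theta,\xi}(E)$. Since $\|Z_1-\lambda f_1(\theta)\|_2=o(\lambda)$ and $f_1\geq\eps$,
\begin{equation}\label{eq:switch}
\sd(Z)\geq\lambda\bigl[\eps\sqrt{\varpi(1-\varpi)}-o(1)\bigr].
\end{equation}
\begin{enumerate}
\item \emph{A good rule cannot switch.} Suppose $\mathcal E(A)\leq\lambda$. Then $\V(Z)=O(v)=o(\lambda^2)$, so \eqref{eq:switch} gives $\varpi(1-\varpi)=o(1)$ uniformly in $\theta$. Since $\varpi$ is within $o(1)$ of a continuous function, either $\varpi=o(1)$ on all of $[0,2]$ or $\varpi=1-o(1)$ on all of $[0,2]$.

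\item \emph{Either fixed choice is costly.} In the first case, $\E Z=o(\lambda)$, so the regret at $\theta=2$ is $\{2-\eps+o(1)\}\lambda$. By \eqref{eq:bench}, the excess is at least $\{1-\eps-o(1)\}\lambda$.

In the second case, take $\theta=0$ and let $(Z_1',E')$ be an independent copy of $(Z_1,E)$. Then
\[
\V(Z)\geq\tfrac12\E\{(Z_1-Z_1')^2\1_{E\cap E'}\}
\geq\V(Z_1)-\tfrac12\|Z_1-Z_1'\|_4^2\sqrt{2(1-\varpi)}.
\]
The last term is $o(v)$ by Lemma~\ref{lem:u}. By \eqref{eq:bench}, the excess is at least $\{(1-\eps)^2-\eps-o(1)\}\lambda$. This proves (i).

\item \emph{Plug-in rules switch.} At $\theta=0$, size $m_1$ is worse than the other sizes by a fixed positive multiple of $\lambda$. At $\theta=2$, it is better by such a multiple. For a plug-in rule, \eqref{eq:estimable} therefore gives $\varpi(0)\to0$ and $\varpi(2)\to1$. Hence $\varpi(\theta)=1/2+o(1)$ at some $\theta$. There, \eqref{eq:switch} gives
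\[
\frac{\rho\V(Z)}{\lambda}\geq\Bigl\{\frac{\eps^2}4-o(1)\Bigr\}\rho^2v .
\]
The right side diverges, because $\rho^2v=n/m^\circ\geq m_1/m^\circ$. The benchmark \eqref{eq:bench} is $O(\lambda)$, so (ii) follows.\qedhere
\end{enumerate}
\end{proof}

\end{document}
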